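# Model Routing without Scores for Changing Mixtures of Source Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers that are robust to an unknown mixture of source domains are trained from scores: the experts answer the training prompts and a judge grades the answers. We ask whether scores are needed at all. For a router fixed before deployment, they are. We show that a router that watches its own traffic can do without them, even when an adversary who knows all the scores changes the mixture in every round.

Consider $k$ known domains and $T$ rounds. If the domain of each input is revealed after it has been routed, a one-line update has total regret at most $k$ against the domain experts, for every $T$. If only the inputs are observed and each expert is best on its own domain, a second algorithm has regret at most $4\sqrt{kT}$ against the best model in the pool. Both rates are optimal. The scores may be arbitrary bounded functions, and the mixture weights need not be identifiable. We also give guarantees when the domains are known only through ungraded samples.

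## 1 Introduction

Many organizations keep a collection of language models, each tuned to one kind of task, behind a router that picks a model for each prompt. The tasks are usually known in advance. Their shares of the traffic are not, and these shares move over time.

Dann et al. [2025] treat this uncertainty with the tools of multiple-source adaptation (MSA) [Mansour et al., 2008]. They train one router that does as well as the domain experts on every mixture of the source domains. Their training data contain a score for every expert on every prompt. Scores are costly, since each takes a generation and a judgment, and they must be recomputed when an expert or the quality metric changes. Yet the routers behind their guarantee are averages of domain classifiers, and the scores serve only to select the average. Can a router match the domain experts without ever seeing a score?

We show that it can, if it may change during deployment. The idea is to make the traffic that each expert receives, accumulated over time, look like that expert's own domain. The expert then performs as it does on its domain, under any bounded metric. We determine the optimal regret of such *score-free* routing up to constant factors. For $T\ge k$, it is $\Theta(T)$ for static routers, $\Theta(\sqrt{kT})$ for routers that see past inputs, and $\Theta(k)$ for routers that also see the domains of past inputs.

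Appendix A discusses earlier work and the techniques we borrow. The closest results use losses to choose the combination [Mansour et al., 2008; Cortes et al., 2021; Dann et al., 2025], observe rewards online [Wei et al., 2026], or adapt to an unlabeled stream using labeled source data and an invertible confusion matrix [Wu et al., 2021]. To our knowledge, no sublinear regret bound was known for score-free routing under adversarially changing mixtures.

Section 2 sets up the problem and Section 3 gives two algorithms. Section 4 states their guarantees and matching lower bounds. The proofs are in Appendix C. Our contribution is theoretical, and we report no experiments.

## 2 Problem Formulation

### 2.1 Model Routing

We use the objects of Dann et al. [2025]. The source domains $D_1,\dots,D_k$ are distributions on an input space $\mathcal X$, and $D_\lambda=\sum_i\lambda_iD_i$ for $\lambda$ in the simplex $\Delta_k$. Each model $\pi$ in a finite pool $\Pi$ has an expected score $v(\pi,x)\in[0,1]$ on input $x$. We assume only that it is measurable in $x$, and write $v(\pi,D)=\mathbb E_{x\sim D}[v(\pi,x)]$.

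Domain $i$ has a designated expert $\pi_i\in\Pi$. Let $v_i(x)=v(\pi_i,x)$ and $v=(v_1,\dots,v_k)$. A routing function $f\colon\mathcal X\to\Delta_k$ induces a policy $\pi_f$ with $v(\pi_f,x)=\langle f(x),v(x)\rangle$. We set

$$\operatorname{reg}(\pi,D)=\max_{\pi'\in\Pi}v(\pi',D)-v(\pi,D),\qquad a_i=v(\pi_i,D_i),\qquad \varepsilon=\max_i\operatorname{reg}(\pi_i,D_i).$$

Thus $\varepsilon=0$ when each expert is a best model for its domain. The gap between $f$ and the policy that knows the domain and calls its expert is

$$\mathcal L(f,\lambda)=\langle\lambda,a\rangle-v(\pi_f,D_\lambda).$$

This is the Option B objective of Dann et al. We write $e_i$ for the standard basis vectors and $\|\cdot\|_1$ for the total variation norm of a signed measure, that is, the $L^1$ norm of its density.

### 2.2 Score-Free Routing as an Online Problem

Each round $t=1,\dots,T$ has three steps.

1. The router commits to a routing function $f_t$.
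2. The environment picks $\lambda_t\in\Delta_k$. It knows $f_t$, the entire past, and all the values $v(\pi,x)$.
3. A *tag* $i_t\sim\lambda_t$ and an input $x_t\sim D_{i_t}$ are drawn, and an expert sampled from $f_t(x_t)$ answers.

In a **tagged** stream the router learns $i_t$ after the round. In an **untagged** stream it sees only $x_t$. It never sees an answer or a score. We call a router **static** if $f_t$ does not depend on earlier rounds.

**Goal of score-free routing.** We measure regret against the domain experts and against the best model in the pool:

$$R_T^{\rm dom}=\mathbb E\sum_{t=1}^T\mathcal L(f_t,\lambda_t),\qquad R_T^{\rm pool}=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[v(\pi,D_{\lambda_t})-v(\pi_{f_t},D_{\lambda_t})\big].$$

Let $\bar\lambda=\frac1T\mathbb E\sum_t\lambda_t$. Since $v(\pi,D_i)\le a_i+\operatorname{reg}(\pi_i,D_i)$ for all $\pi\in\Pi$,

$$R_T^{\rm pool}\le\mathbb E\sum_t\operatorname{reg}(\pi_{f_t},D_{\lambda_t})\le T\sum_i\bar\lambda_i\operatorname{reg}(\pi_i,D_i)+R_T^{\rm dom}.\tag{1}$$

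**Why not estimate the mixture?** When $\lambda$ is known, the posterior router $f_\lambda(i|x)\propto\lambda_iD_i(x)$ needs no scores and has $\mathcal L(f_\lambda,\lambda)=0$ [Mansour et al., 2008]. Plugging in the observed tag frequencies fails, however.

Let $\mathcal X=\{1,2,c\}$ and let $D_i$ be uniform on $\{i,c\}$ for $i=1,2$. Take $\Pi=\{\pi_1,\pi_2\}$ with $v_1=\mathbf 1_{\{1\}}$ and $v_2=\mathbf 1_{\{c\}}$, so that $a_1=a_2=1/2$ and $\varepsilon=0$. Play $D_1$ for $T/2$ rounds and then $D_2$. Throughout the second half, the plug-in router sends $c$ to $\pi_1$ with probability at least $1/2$. Both regrets are then at least $T/8-1/2$.

## 3 Algorithm

We first take the domains as known. Let $\nu=\sum_iD_i$ and $p_i=dD_i/d\nu$. The vector $p(x)\in\Delta_k$ is the posterior of the domain under a uniform prior.

Both algorithms can be pictured as keeping a reservoir at each point $x$. It holds traffic owed to the experts, and $f_t(x)$ is its composition. Each round adds a copy of one domain, credited to that domain's expert, and removes the traffic just served. If the reservoirs stay small, each expert receives nearly what it was credited with, which is a multiple of its own domain.

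**Tagged streams.** Here both the addition and the removal equal $D_{i_t}$. The volume stays constant and only the composition changes.

> **Algorithm 1: Score-free routing with tags**
>
> **Input:** step functions $g_1,\dots,g_k\colon\mathcal X\to[0,1]$, by default $g_i=p_i$.
>
> Choose $f_1$ arbitrarily. For $t=1,2,\dots$:
> 1. Route $x_t$ with $f_t$ and observe $i_t$.
> 2. Set $f_{t+1}(x)=(1-g_{i_t}(x))\,f_t(x)+g_{i_t}(x)\,e_{i_t}$ for all $x$.

**Untagged streams.** Now the router must estimate the traffic it served. Estimating $\lambda_t$ may be ill-conditioned or impossible, so we estimate the density of $D_{\lambda_t}$ instead.

Let $d\le k$ be the dimension of the linear span of $D_1,\dots,D_k$. Let $\phi\colon\mathcal X\to\mathbb R^d$ list $d$ of the $p_i$ that form a basis of their span. After discarding a $\nu$-null set, every $p_i$ is a linear function of $\phi$. Write $p_w=\sum_iw_ip_i$ and define

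$$G(w)=\int\frac{\phi\phi^\top}{p_w}\,d\nu,\qquad w^\star\in\operatorname*{argmin}_{w\in\Delta_k:\ \min_iw_i\ge1/(2k)}\log\det G(w).$$

With $\rho=D_{w^\star}$, put

$$q_i=\frac{dD_i}{d\rho}=\frac{p_i}{p_{w^\star}},\qquad\psi=\frac{\phi}{p_{w^\star}},\qquad K(x,x')=\psi(x)^\top G(w^\star)^{-1}\psi(x').$$

The function $K_t=K(x_t,\cdot)$ is an unbiased estimate of $q_{\lambda_t}=\sum_i\lambda_{t,i}q_i$. The choice of $w^\star$ bounds its second moment by $2d$, however close the domains are to each other (Lemma 3). The estimate may be negative at some points. This only enlarges the reservoir there and leaves its composition unchanged.

> **Algorithm 2: Score-free routing without tags**
>
> **Input:** an optional guess $b\in\mathbb R^k$ for $a$ and a weight $\gamma\ge0$, by default $\gamma=0$.
>
> Set $Y_0\equiv0$ and choose $f_0$ arbitrarily. For $t=1,2,\dots$:
> 1. Pick $j_t\in\operatorname{argmin}_j\{\mathbb E_{x\sim D_j}[Y_{t-1}(x)]-\gamma b_j\}$.
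> 2. Set $Z_t=Y_{t-1}+q_{j_t}$ and $f_t=(Y_{t-1}f_{t-1}+q_{j_t}e_{j_t})/Z_t$. Where $Z_t=0$, keep $f_t=f_{t-1}$.
> 3. Route $x_t$ with $f_t$.
> 4. Set $Y_t=\max\{Z_t-K_t,\,0\}$.

Here $Y_t(x)$ is the volume at $x$. By default, the algorithm refills the domain whose reservoirs are emptiest.

**Practical implementation.** Algorithm 1 only needs to store the list of past tags. To route $x$, scan the list from newest to oldest and accept each tag $i$ with probability $g_i(x)$. Call the first accepted expert, or use $f_1$ if none is accepted. This takes one evaluation of a domain classifier and one expert call.

Algorithm 2 needs expectations under the source domains. For finite $\mathcal X$, a round costs $O(k|\mathcal X|)$ operations once $G(w^\star)^{-1}$ is available.

## 4 Theoretical Analysis

| The router uses | Upper bound | Worst-case lower bound, with $\varepsilon=0$ |
|---|---|---|
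| no past rounds | $T$ | $T/12$ |
| past inputs | $R_T^{\rm pool}\le\varepsilon T+4\sqrt{dT}$ | $\sqrt{mT}/60$ |
| past inputs and $a_1,\dots,a_k$ | $R_T^{\rm dom}\le2\sqrt{dT}$ | $\sqrt{mT}/60$ |
| past tags | $R_T^{\rm dom}\le k$ | $m/12$ |

Table 1: Results for known domains. Here $d\le k$ and $m=\min\{T,\lfloor(k-1)/3\rfloor\}$.

### 4.1 Guarantees

With tags, regret does not grow with time.

**Theorem 1.** *Run Algorithm 1 with $g=p$. For every $v$, every sequence of tags and every interval $I$ of rounds,*

$$\Big|\sum_{t\in I}\big[v(\pi_{i_t},D_{i_t})-v(\pi_{f_t},D_{i_t})\big]\Big|\le k.$$

*In particular, $R_T^{\rm dom}\le k$.*

The reason is that the regret of a round equals the amount by which the update raises $\sum_iv(\pi_{f},D_i)$, a quantity that lies in $[0,k]$. An adversary who exploits a weakness of the router also repairs it, although the router never learns what the weakness was.

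Our main result removes the tags. Let $M_j(A)$ be the expected number of rounds in which $x_t\in A$ and expert $j$ is called. Let $\tau_j$ be the expected number of rounds with $j_t=j$.

**Theorem 2.** *For all domains, all values and every environment, Algorithm 2 satisfies the following.*

*(a) With $\gamma=0$,*

$$\sum_{j=1}^k\|M_j-\tau_jD_j\|_1\le4\sqrt{dT}\qquad\text{and}\qquad R_T^{\rm pool}\le\varepsilon T+4\sqrt{dT}.$$

*(b) With $\gamma=2\sqrt{dT}$ and any guess $b$,*

$$R_T^{\rm dom}\le2\sqrt{dT}+2T\|a-b\|_\infty.$$

Part (a) says that an adversarially mixed stream can be separated online, so that each expert's expected traffic is close in total variation to a multiple of its own domain. The bound does not depend on the size of $\mathcal X$, on any condition number, or on how fast $\lambda_t$ changes.

Part (b) says that $k$ benchmark averages are enough to compete with a policy that sees the true tags. This holds even when different mixtures give the same input distribution. Some information about $a$ is necessary for it, as the case $D_1=D_2$ with $v\equiv(1,0)$ or $v\equiv(0,1)$ shows.

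**Finite data.** Suppose we only have $n_i$ independent ungraded inputs from each $D_i$. Let $N=\sum_in_i$ and $n_{\min}=\min_in_i$. Let $\mathcal F$ be a finite class of functions $\mathcal X\to\Delta_k$ that contains the domain posterior for the prior $(n_i/N)_i$. Let $\hat p\in\mathcal F$ minimize the log-loss of predicting the domains of the samples. Put $\ell=\log(|\mathcal F|/\delta)$ and

$$\operatorname{Conc}(\lambda,n)=\sqrt{8\ell\sum_i\frac{\lambda_i^2}{n_i}}+2\ell\max_i\frac{\lambda_i}{n_i}.$$

In the next two results, probabilities refer to the samples, and regrets are conditional on them.

**Corollary 1.** *Run Algorithm 1 with $g_i=(n_{\min}/n_i)\hat p_i$. With probability at least $1-\delta$, simultaneously for all values, environments and $T$,*

$$\frac1T\,\mathbb E\sum_{t=1}^T\operatorname{reg}(\pi_{f_t},D_{\lambda_t})\le\sum_i\bar\lambda_i\operatorname{reg}(\pi_i,D_i)+\frac{N}{n_{\min}T}+\operatorname{Conc}(\bar\lambda,n).$$

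The first and last terms have the same form as in Corollary 1 of Dann et al. [2025]. That result uses $kN$ scores and a convex class containing a posterior for every prior. Corollary 1 uses no scores and a class containing one posterior, but it requires the tags of past inputs.

Finite data also suffice without tags, with a slower rate in $T$.

**Corollary 2.** *Suppose there are $2n$ samples per domain and $\lambda_1,\dots,\lambda_T$ are fixed in advance. A blocked version of Algorithm 1, which uses neither tags nor scores, satisfies with probability at least $1-2\delta$*

$$\frac{R_T^{\rm pool}}T\le\varepsilon+O\left(\Big(\frac{k^2}T\Big)^{1/3}+\sqrt{\frac{k+\ell}n}\right).$$

### 4.2 Lower Bounds

Theorems 1 and 2 are optimal up to constants, even for a router that is given every model's average score on every domain.

**Theorem 3.** *Let $k\ge4$ and $m=\min\{T,\lfloor(k-1)/3\rfloor\}$. There are $k$ linearly independent domains and a family of value functions, all with $\varepsilon=0$ and the same table $(v(\pi,D_i))_{\pi,i}$, with the following property. For every score-free router, some member of the family and some fixed sequence $\lambda_1,\dots,\lambda_T$ give*

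$$R_T^{\rm pool}=R_T^{\rm dom}\ge\begin{cases}T/12&\text{if the router is static,}\\ m/12&\text{if the stream is tagged,}\\ \sqrt{mT}/60&\text{if the stream is untagged.}\end{cases}$$

**Scores vs. adaptivity.** Our guarantees concern the traffic that actually arrives, summed over time. Scores give something more, namely one router that is good on all mixtures at once. The first line of Theorem 3 shows that this cannot be had without them. Scores are also needed to compete with the best expert for each input, which is Option A of Dann et al.

## 5 Conclusion

A router can match the domain experts under arbitrarily changing mixtures without grading any answer. With tags its total regret is at most $k$. Without tags, order $\sqrt{kT}$ is the optimal regret against the best model when the experts are best on their domains, and against the domain experts when their average scores are known. We have not determined the optimal rate for untagged streams with finite source data, where Corollary 2 gives only $T^{-1/3}$ per round.

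## A Related Work

**Multiple-source adaptation.** Mansour et al. [2008] introduced the posterior combination rule and proved that some choice of its weights is good for every mixture. That choice depends on the losses. Their rule for an unspecified target function loses a factor of 3 and needs a convex loss obeying the triangle inequality. Hoffman et al. [2018] and Cortes et al. [2021] compute the weights from labeled data. Dann et al. [2025] and Cortes et al. [2026] solve min-max games whose losses can be evaluated during training. All of these methods produce a static rule.

**Online routing.** Wei et al. [2026] and Dai et al. [2026] route with reward feedback under structural assumptions on the rewards. Wei et al. compete with the best expert for each prompt, and prove that regret is then linear in $T$ for any fixed feedback budget. Blum and Lykouris [2020] obtain regret bounds on overlapping groups from observed losses. Our comparator is weaker than theirs, and it can be matched with no loss feedback.

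**Online label shift.** Wu et al. [2021], Bai et al. [2022] and Baby et al. [2023] adapt to unlabeled streams through unbiased estimates of the mixture weights. The device goes back to compound decision theory [Van Ryzin, 1966], and $K_t$ is a variant of it. These methods use labeled source data, and their bounds grow with the inverse of a confusion matrix. Our choice of $w^\star$ adapts the log-determinant argument of Kiefer and Wolfowitz [1960].

**Borrowed techniques.** When the $g_i$ are indicators, Algorithm 1 performs the decision-list update of Tosh and Hsu [2022] and Globus-Harris et al. [2022], and Lemma 1 is their potential argument. They choose each update by measuring losses. We let the arriving tag choose it, and we allow general densities. Tosh and Hsu also show that a table of group risks does not determine a good decision list, which anticipates the static case of Theorem 3.

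For finite $\mathcal X$ and tagged streams, Blackwell's [1956] approachability theorem could be used to obtain regret of order $\sqrt T$, where Theorem 1 gives a constant. Step 4 of Algorithm 2 is Lindley's [1952] queue recursion, and step 1 is a drift-plus-penalty rule [Neely, 2010]. Lemma 2 follows the standard Hellinger analysis of maximum likelihood [Zhang, 2006].

## B Extensions to Other Settings

If tags arrive $s$ rounds late, run $s+1$ interleaved copies of Algorithm 1. Theorem 1 holds for every tag sequence, so $R_T^{\rm dom}\le(s+1)k$.

Suppose instead that, given the past and $i_t$, the tag is revealed with probability $\alpha$. Update only in the revealing rounds. Their total regret is at most $k$ by Theorem 1, and its expectation is $\alpha R_T^{\rm dom}$. Hence $R_T^{\rm dom}\le k/\alpha$.

This also covers untagged streams in which each domain puts mass at least $\alpha$ on a set that is null for all other domains. An input in such a set reveals its tag, and random thinning makes the probability exactly $\alpha$.

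## C Theoretical Analysis

### C.1 Analysis for Tagged Streams

**Lemma 1 (Telescoping).** *Let $\mu$ be a finite measure and $g_i\colon\mathcal X\to[0,1]$. Let $\widetilde D_i$ have density $g_i$ with respect to $\mu$, and put $\eta_i=\|D_i-\widetilde D_i\|_1$. For any $z_1,z_2,\ldots\in\Delta_k$ and any routing function $f_1$, define*

$$f_{t+1}=f_t+\sum_iz_{t,i}\,g_i\,(e_i-f_t).\tag{2}$$

*Then each $f_t$ is a routing function, and for every interval $I$,*

$$\Big|\sum_{t\in I}\mathcal L(f_t,z_t)\Big|\le\mu(\mathcal X)+\sum_{t\in I}\langle z_t,\eta\rangle.$$

*Proof.* Since $\sum_iz_{t,i}g_i\le1$, the vector $f_{t+1}(x)$ is a convex combination of $f_t(x)$ and the $e_i$. Let $W(f)=\int\langle f,v\rangle\,d\mu\in[0,\mu(\mathcal X)]$. Then

$$W(f_{t+1})-W(f_t)=\sum_iz_{t,i}\int\big(v_i-\langle f_t,v\rangle\big)\,d\widetilde D_i.$$

Replacing $\widetilde D_i$ by $D_i$ turns the right side into $\mathcal L(f_t,z_t)$. The integrands lie in $[-1,1]$, so this changes it by at most $\langle z_t,\eta\rangle$. Sum over $t\in I$. ∎

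*Proof of Theorem 1.* Apply Lemma 1 with $\mu=\nu$, $g=p$ and $z_t=e_{i_t}$. Then $\eta=0$ and $\mu(\mathcal X)=k$. The bound on $R_T^{\rm dom}$ follows because $\mathcal L(f_t,e_{i_t})$ has conditional mean $\mathcal L(f_t,\lambda_t)$ given $f_t$ and $\lambda_t$. ∎

**Lemma 2 (Classifier error).** *In the finite-data setting, let $\nu_n=\sum_in_iD_i$, and let $\widetilde D_i$ have density $\hat p_i/n_i$ with respect to $\nu_n$. With probability at least $1-\delta$, every $\lambda\in\Delta_k$ satisfies*

$$\sum_i\lambda_i\|D_i-\widetilde D_i\|_1\le\operatorname{Conc}(\lambda,n).$$

*Proof.* Let $p_i^\star=n_i\,dD_i/d\nu_n$, so that $p^\star\in\mathcal F$. Let $S_i$ be the sample from $D_i$. For $h\in\mathcal F$, define

$$\Lambda(h)=\prod_i\prod_{x\in S_i}\sqrt{\frac{h_i(x)}{p^\star_i(x)}},\qquad H_i(h)^2=\frac1{n_i}\int\Big(\sqrt{h_i}-\sqrt{p_i^\star}\Big)^2d\nu_n.$$

Use independence, then $u\le e^{u-1}$, and then $\sum_ih_i=\sum_ip_i^\star=1$:

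$$\mathbb E\Lambda(h)=\prod_i\Big(\frac1{n_i}\int\sqrt{h_ip_i^\star}\,d\nu_n\Big)^{n_i}\le\exp\Big(\sum_i\int\sqrt{h_ip_i^\star}\,d\nu_n-N\Big)=\exp\Big(-\frac12\sum_in_iH_i(h)^2\Big).$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\Lambda(h)$ is at most $e^\ell$ times the right side. Since $\Lambda(\hat p)\ge1$, the numbers $H_i=H_i(\hat p)$ then satisfy $\sum_in_iH_i^2\le2\ell$.

For $s,u\ge0$ we have $|s^2-u^2|\le2s|s-u|+(s-u)^2$. Taking $s=\sqrt{p_i^\star}$ and $u=\sqrt{\hat p_i}$ and applying Cauchy–Schwarz gives $\|D_i-\widetilde D_i\|_1\le2H_i+H_i^2$. Finally,

$$\sum_i\lambda_iH_i\le\sqrt{2\ell\sum_i\lambda_i^2/n_i},\qquad\sum_i\lambda_iH_i^2\le2\ell\max_i\lambda_i/n_i.\qquad∎$$

*Proof of Corollary 1.* Take $\mu=\nu_n/n_{\min}$. The measures $\widetilde D_i$ of Lemmas 1 and 2 then coincide, and $\mu(\mathcal X)=N/n_{\min}$. Taking expectations in Lemma 1 with $z_t=e_{i_t}$ gives $R_T^{\rm dom}\le N/n_{\min}+T\langle\bar\lambda,\eta\rangle$. Apply Lemma 2 and (1). ∎

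### C.2 Analysis for Untagged Streams

Write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2(\rho)$. Let $\mathbb E_t$ condition on the first $t-1$ rounds and on $\lambda_t$. This fixes $Y_{t-1}$, $j_t$ and $f_t$. Since $p_{w^\star}\ge1/(2k)$, all functions below are bounded, so integrals and expectations can be exchanged.

**Lemma 3 (Estimator).** *For every $i$,*

$$\mathbb E_{x\sim D_i}K(x,\cdot)=q_i,\qquad\|q_i\|_\rho^2\le\mathbb E_{x\sim D_i}\|K(x,\cdot)\|_\rho^2\le2d.$$

*Proof.* The matrix $G(w)$ is smooth and positive definite for positive $w$, so the minimizer $w^\star$ exists. Put $G=G(w^\star)=\int\psi\psi^\top d\rho$. We have $q_i=c_i^\top\psi$ for some $c_i\in\mathbb R^d$, and hence

$$\mathbb E_{x\sim D_i}K(x,x')=c_i^\top\Big(\int\psi\psi^\top d\rho\Big)G^{-1}\psi(x')=q_i(x').$$

The first inequality now follows from Jensen's inequality.

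For the second, note that $\|K(x,\cdot)\|_\rho^2=K(x,x)$. Let $\kappa_i=\mathbb E_{x\sim D_i}K(x,x)\ge0$. Then $\sum_iw_i^\star\kappa_i=\operatorname{tr}(G^{-1}G)=d$, and

$$\frac{\partial}{\partial w_i}\log\det G(w)\Big|_{w^\star}=-\int\frac{p_i\,\phi^\top G^{-1}\phi}{p_{w^\star}^2}\,d\nu=-\kappa_i.$$

First-order optimality therefore gives $\sum_jw_j\kappa_j\le d$ for every feasible $w$. The feasible point $w=\frac12e_i+\frac1{2k}\mathbf 1$ yields $\kappa_i\le2d$. ∎

Define the signed measures $\Gamma_j=\tau_jD_j-M_j$, with positive parts $\Gamma_j^+$, and let $y=(\mathbb E\|Y_T\|_\rho^2)^{1/2}$. The next lemma shows that the final volume controls all $k$ discrepancies together.

**Lemma 4 (Discrepancy).** *We have $\sum_j\Gamma_j^+(\mathcal X)\le y$ and $\sum_j\|\Gamma_j\|_1\le2y$.*

*Proof.* Step 4 gives $Y_t\ge Z_t-K_t$. Multiply by $f_t\ge0$ and use step 2. In every coordinate and at every point,

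$$Y_tf_t\ge Y_{t-1}f_{t-1}+q_{j_t}e_{j_t}-K_tf_t.$$

Summing over $t$ yields $\sum_t(q_{j_t}e_{j_t}-K_tf_t)\le Y_Tf_T$.

By Lemma 3, $\mathbb E_t[K_tf_t]=q_{\lambda_t}f_t$. Also, $M_j$ has density $\mathbb E\sum_tq_{\lambda_t}f_t(j|\cdot)$ with respect to $\rho$. Taking expectations in coordinate $j$ thus gives

$$\frac{d\Gamma_j}{d\rho}\le\mathbb E\big[Y_Tf_T(j|\cdot)\big].$$

The right side is nonnegative, so it also bounds the positive part of the left side. Summing over $j$ and integrating gives $\sum_j\Gamma_j^+(\mathcal X)\le\mathbb E\int Y_T\,d\rho\le y$. Since $\sum_j\Gamma_j(\mathcal X)=T-T=0$, the negative parts have the same total mass. ∎

**Lemma 5 (Drift).** *Let $A=\mathbb E\sum_t(b_{j_t}-\langle\lambda_t,b\rangle)$. Then $y^2\le4dT+2\gamma A$.*

*Proof.* Taking a positive part does not increase the norm, so

$$\|Y_t\|_\rho^2\le\|Y_{t-1}\|_\rho^2+2\langle Y_{t-1},q_{j_t}-K_t\rangle_\rho+\|q_{j_t}-K_t\|_\rho^2.$$

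The minimum in step 1 is at most the $\lambda_t$-average of the same quantities. Hence

$$\mathbb E_t\langle Y_{t-1},q_{j_t}-K_t\rangle_\rho=\langle Y_{t-1},q_{j_t}-q_{\lambda_t}\rangle_\rho\le\gamma\big(b_{j_t}-\langle\lambda_t,b\rangle\big).$$

By Lemma 3 and the nonnegativity of densities,

$$\mathbb E_t\|q_{j_t}-K_t\|_\rho^2=\|q_{j_t}\|_\rho^2-2\langle q_{j_t},q_{\lambda_t}\rangle_\rho+\mathbb E_t\|K_t\|_\rho^2\le4d.$$

Take expectations and sum over $t$. ∎

*Proof of Theorem 2.* (a) With $\gamma=0$, Lemma 5 gives $y\le2\sqrt{dT}$, and Lemma 4 gives the first claim. The regret against any $\pi\in\Pi$ is

$$\sum_j\int\big(v(\pi,\cdot)-v_j\big)\,dM_j\le\sum_j\tau_j\big(v(\pi,D_j)-a_j\big)+\sum_j\|\Gamma_j\|_1\le\varepsilon T+4\sqrt{dT}.$$

(b) Since $0\le v_j\le1$, Lemma 4 gives

$$R_T^{\rm dom}=\mathbb E\sum_t\big(\langle\lambda_t,a\rangle-a_{j_t}\big)+\sum_j\int v_j\,d\Gamma_j\le2T\|a-b\|_\infty-A+y.$$

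By Lemma 5,

$$y-A\le y-\frac{y^2}{2\gamma}+\frac{2dT}\gamma\le\frac\gamma2+\frac{2dT}\gamma=2\sqrt{dT}.\qquad∎$$

### C.3 Untagged Streams with Finite Data

We use one standard fact. Let $\mathcal H$ be a class of sets of VC dimension at most $k$, and write $\|P\|_{\mathcal H}=\sup_{S\in\mathcal H}|P(S)|$. The empirical distribution $P$ of $B$ independent points satisfies

$$\mathbb E\|P-\mathbb EP\|_{\mathcal H}\le C\sqrt{k/B}\tag{3}$$

for an absolute constant $C$. See Vershynin [2018, Section 8.3]. The symmetrization and chaining proof there does not require the points to be identically distributed.

*Proof of Corollary 2.* We may assume $T\ge k^2$ and $n\ge\ell$, since the bound is otherwise trivial.

**The router.** Fit $\hat p$ on $n$ samples per domain, and let $\widehat D_i$ be the empirical distribution of the other $n$. Let $\mathcal H$ consist of the sets $\{x:\langle c,\hat p(x)\rangle>0\}$ for $c\in\mathbb R^k$. Its VC dimension is at most $k$.

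Split time into blocks of length $B=\lceil T^{2/3}k^{-1/3}\rceil$, and use one routing function $f_r$ throughout block $r$. Let $P_r$ be the empirical distribution of that block's inputs. After the block, choose

$$z_r\in\operatorname*{argmin}_{z\in\Delta_k}\|\widehat D_z-P_r\|_{\mathcal H},$$

and apply update (2) with $g=\hat p$.

**Estimation error.** Let $\widetilde D_i$ have density $\hat p_i$ with respect to $\nu$. Put

$$\eta_*=\max_i\|D_i-\widetilde D_i\|_1,\qquad\xi=\max_i\|\widehat D_i-D_i\|_{\mathcal H}.$$

Lemma 2 bounds $\eta_*$. Inequality (3), the bounded differences inequality and a union bound over $i$ control $\xi$. With probability at least $1-2\delta$, both are $O(\sqrt{(k+\ell)/n})$.

Let $u_r$ be the average of $\lambda_t$ over a full block $r$, and let $\zeta_r=\|P_r-D_{u_r}\|_{\mathcal H}$. By (3), $\mathbb E\zeta_r\le C\sqrt{k/B}$. The choice of $z_r$ gives $\|\widehat D_{z_r}-\widehat D_{u_r}\|_{\mathcal H}\le2\xi+2\zeta_r$, and so

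$$\|\widetilde D_{z_r}-\widetilde D_{u_r}\|_{\mathcal H}\le4\xi+2\zeta_r+2\eta_*.$$

This signed measure has density $\langle z_r-u_r,\hat p\rangle$, whose positive and negative sets both lie in $\mathcal H$. Its $L^1$ norm is therefore at most twice the last bound. Consequently,

$$\|D_{z_r}-D_{u_r}\|_1\le8\xi+4\zeta_r+6\eta_*.$$

**Regret.** For every $\pi\in\Pi$,

$$v(\pi,D_{u_r})-v(\pi_{f_r},D_{u_r})\le\varepsilon+\mathcal L(f_r,z_r)+\|D_{z_r}-D_{u_r}\|_1.$$

Multiply by $B$, sum over the full blocks and apply Lemma 1 with $\mu=\nu$. A final incomplete block contributes at most $B$. Thus

$$R_T^{\rm pool}\le\varepsilon T+(k+1)B+T\big(8\xi+7\eta_*+4C\sqrt{k/B}\big).$$

Substituting $B$ proves the claim. ∎

### C.4 Lower Bounds

*Proof of Theorem 3.*

**Construction.** A *cell* consists of four inputs $(s,\sigma)$, with $s\in\{1,2\}$ and $\sigma=\pm1$, together with three domains and their experts. For $s=1,2$, the domain $D_s$ is uniform on $\{(s,-),(s,+)\}$. The domain $D_3$ is uniform on $\{(1,+),(2,+)\}$. These three are linearly independent.

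The pool also contains one model $\pi_0$, shared by all cells, which is not an expert. The values in a cell have one of two types:

| Type | Input | $\pi_s$ | $\pi_{3-s}$ | $\pi_3$ | $\pi_0$ |
|---|---|---|---|---|---|
| I | $(s,-)$ | 1/2 | 1/2 | 1/4 | 3/4 |
| I | $(s,+)$ | 1/2 | 0 | 1/4 | 1/4 |
| II | $(s,-)$ | 1 | 0 | 1/4 | 3/4 |
| II | $(s,+)$ | 0 | 1/2 | 1/4 | 1/4 |

Take $m$ disjoint cells, and give each expert value 0 outside its own cell. The remaining $k-3m\ge1$ domains are point masses on new inputs, where all values are 0. Their experts have value 0 everywhere.

Under both types, $\pi_s$ and $\pi_0$ have value $1/2$ on $D_s$, while $\pi_{3-s}$ and $\pi_3$ have value $1/4$. All four have value $1/4$ on $D_3$. So the table of averages does not depend on the types, and $\varepsilon=0$. Since $v(\pi_0,D_i)=a_i$ for all $i$, inequality (1) gives $R_T^{\rm pool}=R_T^{\rm dom}$. This is the only role of $\pi_0$.

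**A Bayes-optimal rule.** For $\theta\in[0,1]$, let

$$Q_\theta=\tfrac{1-\theta}2(D_1+D_2)+\theta D_3,\qquad\text{so that}\qquad Q_\theta(s,\sigma)=\frac{1+\sigma\theta}4.$$

The domain experts earn $1/2-\theta/4$ on this mixture. The *home rule* sends $(s,\sigma)$ to $\pi_s$. Its regret on $Q_\theta$ is $-\theta/4$ under type I and $\theta/4$ under type II.

We draw a state (type, $\theta$) independently for each cell, and a round that visits the cell uses $Q_\theta$. Let $\beta$ be the posterior probability of type II, given everything the router has used, including the current input.

If $\beta\le1/2$, the home rule maximizes the conditional expected value among the experts. At $(s,-)$, the expert $\pi_s$ is best under both types. At $(s,+)$, it earns $(1-\beta)/2\ge1/4$, and every other expert earns at most $1/4$.

We now choose priors under which $\beta\le1/2$ always holds. The average regret of any router is then at least that of the home rule. Some realization of the states has regret at least this average.

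**Static routers and tagged streams.** Give the states $(\mathrm I,0)$ and $(\mathrm{II},1)$ probabilities $2/3$ and $1/3$. An input $(s,+)$ has joint probability $1/6$ with each state, and an input $(s,-)$ rules out type II. So $\beta\le1/2$ after one input from the cell. The home rule has average regret $1/12$.

For a static router, visit the same cell in all $T$ rounds. Each decision uses only the current input, so the regret is at least $T/12$.

For a tagged stream, visit cell $t$ in round $t\le m$, and use a point-mass domain afterwards. The past is independent of the state of the current cell, so the regret is at least $m/12$.

**Untagged streams.** Let $n=\lceil T/m\rceil\le2T/m$. Assign the rounds to cells in advance, with at most $n$ rounds per cell. Put

$$\theta=n^{-1/2},\qquad\theta'=\frac{2\theta}{1+\theta^2}\le1.$$

Give the states $(\mathrm I,0)$, $(\mathrm{II},\theta)$ and $(\mathrm I,\theta')$ probabilities $16/21$, $4/21$ and $1/21$.

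Suppose the inputs seen in the current cell have signs $\sigma_1,\dots,\sigma_r$, where $r\le n$. The three likelihoods are proportional to

$$1,\qquad L=\prod_{h\le r}(1+\sigma_h\theta),\qquad L'=\prod_{h\le r}(1+\sigma_h\theta').$$

Since $(1+\sigma\theta)^2=(1+\theta^2)(1+\sigma\theta')$, we have $L^2=(1+1/n)^rL'\le4L'$. Therefore

$$4L\le8\sqrt{L'}\le16+L',$$

which says that $\beta\le1/2$ for every history. The home rule has average regret $(4\theta-\theta')/84\ge\theta/42$ per round. The total is at least

$$\frac{T\theta}{42}\ge\frac{\sqrt{mT/2}}{42}\ge\frac{\sqrt{mT}}{60}.\qquad∎$$
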